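\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amssymb,amsmath}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proofoftheorem}{Proof of Theorem}
\newtheorem{proofofcorollary}{Proof of Corollary}

\title{\LARGE \bf A Short Proof of the Regret Bound for Multiple Agents with Stochastic Interactions in a Multi-armed Bandit Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We give a short, self-contained proof of the regret bound of Madhushani and Leonard for bandit agents that observe their neighbors at random times. We replace their peeling argument with one use of the Cauchy--Schwarz inequality across agents. The proof needs no geometric grid or limiting step, keeps the logarithmic term exactly, and gives an additive term bounded independently of the number of agents. The published bound contains the grid ratio $\zeta>1$, which the original proof takes close to $1$. We recover that bound for all horizons when $\zeta\le 2$, and for all large horizons whatever the value of $\zeta$. Some restriction is necessary, since the bound can fail for every $\zeta>e$.
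\end{abstract}
\allowdisplaybreaks

\section{Introduction}\label{sec:intro}

A forager that watches its neighbors learns about patches it has not visited, and can hope to spend less time exploring. What it learns is harder to assess than its own experience, however. The number of observations is random, and several neighbors may all be showing it the same reward.

Multi-armed bandit (MAB) problems make the cost of exploring precise. Lai and Robbins \cite{LaiRobbins} showed that a uniformly good rule must sample each suboptimal option a logarithmic number of times. The Upper Confidence Bound (UCB) rule of \cite{Auer} attains this order at every horizon. Its analysis handles the random sample size by a union bound over all possible values. The paper \cite{Garivier} instead uses {\em peeling}, in which the possible values are grouped into geometrically growing blocks.

The papers \cite{Kolla,Celis} study UCB rules for the multi-agent multi-armed bandit (MAMAB) problem on a fixed graph. Madhushani and Leonard \cite{ML} let each of $K$ agents observe its neighbors with an agent-specific probability. Their main result, \cite[Theorem~2]{ML}, bounds the expected number of suboptimal samples by a term logarithmic in the horizon plus a term logarithmic in $K$. The later papers \cite{ML2,ML3,MDLP} treat other observation structures and, like \cite{ML}, rely on tail bounds obtained by peeling.

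The plain union bound does not suffice here. At time $t$ an agent may hold up to $Kt$ observations of an option, and a union bound over these values gives an additive term that grows like a power of $K$. Peeling with ratio $\zeta$ leaves only about $\log(Kt)/\log\zeta$ blocks. In exchange, one must tune an exponential moment over each block, control the resulting loss in the exponent, and sum a series with logarithmic weights.

In this paper we avoid these steps by sorting the observations according to the agent that produced them. Each agent contributes at most $t$. If the pooled confidence bound fails, then by Cauchy--Schwarz the standardized errors of the $K$ agents are large {\em on average}. Markov's inequality applied to this average costs no factor of $K$.

The ingredients have classical sources. The counting of suboptimal samples follows \cite{Auer}, and the exponential supermartingale is the standard one used in \cite{Garivier,ML}. Splitting a dependent sum into well-behaved parts and recombining them by convexity is due to Hoeffding \cite[Sec.~5]{Hoeffding}. The closest argument we know is its extension by Janson \cite{Janson}, where Cauchy--Schwarz multiplies the variance proxy by the number of parts. There the parts have deterministic sizes, while here the sizes depend on the rewards. Markov's inequality for an average of dependent statistics is also familiar from the merging of e-values \cite{VovkWang}.

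Section~\ref{sec:model} recalls the model and the bound to be proved. Section~\ref{sec:regret}, together with the Appendix, contains the whole proof. Section~\ref{sec:range} is a supplement on large values of $\zeta$, and Section~\ref{sec:concl} concludes.

\section{Multi-agent Multi-armed Bandit Problem}\label{sec:model}

We use the model of \cite{ML}. There are $K$ agents, $N\ge2$ options and a filtration $(\mathcal F_t)_{t\ge0}$. At time $t$, option $i$ pays $X_i^t$ to every agent that chooses it. This reward is $\mathcal F_t$ measurable and independent of $\mathcal F_{t-1}$. It has mean $\mu_i$ and is sub-Gaussian: for a known $\sigma_i'>0$,
\begin{align}
\mathbb E\left(e^{\theta(X_i^t-\mu_i)/\sigma_i'}\,\Big|\,\mathcal F_{t-1}\right)\le e^{\theta^2/2},\quad \theta\in\mathbb R.\label{eq:subG}
\end{align}
Put $\sigma_i=\sqrt K\sigma_i'$. Let $i^*$ be an option of largest mean, and let $\Delta_i=\mu_{i^*}-\mu_i$.

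Agent $k$ chooses option $\varphi_k^t$ at time $t$. The indicator $\mathbb I^t_{\{k,j\}}$ records whether it observes agent $j$ at that time, with $\mathbb I^t_{\{k,k\}}=1$. All choices and indicators at time $t$ are $\mathcal F_{t-1}$ measurable. In \cite{ML} agent $k$ observes its neighbors in a graph with a probability $p_k$, called its {\em sociability}. We need no assumption on the graph or on the $p_k$.

Let $n_i^k(t)$ count the times up to $t$ at which agent $k$ chooses option $i$. Its number of observations of that option, and their mean, are
\begin{align*}
N_i^k(t)&=\sum_{s=1}^t\sum_{j=1}^K\mathbb I_{\{\varphi_j^s=i\}}\mathbb I^s_{\{k,j\}}\ \ge\ n_i^k(t),\\
\hat\mu_i^k(t)&=\frac1{N_i^k(t)}\sum_{s=1}^t\sum_{j=1}^K X_i^s\,\mathbb I_{\{\varphi_j^s=i\}}\mathbb I^s_{\{k,j\}}.
\end{align*}

\begin{definition}\label{def:rule}
Fix $\xi>1$ and a nonnegative nondecreasing function $f$. Under the {\em sampling rule} of \cite{ML}, the choice $\varphi_k^{t+1}$ is any option $i$ that maximizes $Q_i^k(t)=\hat\mu_i^k(t)+C_i^k(t)$, where
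\begin{align}
C_i^k(t)=\frac{\sigma_i}{N_i^k(t)}\sqrt{2(\xi+1)\left(N_i^k(t)+f(t)\right)\log t}.\label{eq:C}
\end{align}
We set $Q_i^k(t)=+\infty$ when $N_i^k(t)=0$.
\end{definition}

The paper \cite{ML} does not specify how the rule starts, so we allow both usual conventions. Either the agent first samples every option once, as in \cite{Auer,Kolla}, and we set $\tau=N$; or it follows the rule after an arbitrary first choice, and we set $\tau=1$. For $K=1$ the second convention is a case of the first, and we take $\tau=N$. In all cases $n_i^k(\tau)\le1$, and the rule governs $\varphi_k^{t+1}$ for $t\ge\tau$.

For $\Delta_i>0$ and $T\ge2$, the bound of \cite[Theorem~2]{ML} is
\begin{align}
\mathbb E\left(n_i^k(T)\right)\le{}&\eta_i(T)+\Gamma(\zeta,\xi,K)\nonumber\\
&+\frac1{T^{\xi-1}\log\zeta}\left(\frac{\log K}{T\xi}+\frac1{\xi-1}\right),\label{eq:target}
\end{align}
where, with $b=8\sigma_i^2(\xi+1)\Delta_i^{-2}\log T$,
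\begin{align*}
\eta_i(T)&=\frac b2\left(1+\sqrt{1+4f(T)/b}\right),\\
\Gamma(\zeta,\xi,K)&=\frac{1+\log K}{\log\zeta}+\frac1{2^\xi\log\zeta}\left(\frac{\log K}\xi+\frac2{\xi-1}\right).
\end{align*}
The peeling ratio $\zeta$ plays no part in the sampling rule. The statement in \cite{ML} asks only that $\zeta>1$, but the proof there makes the loss in the exponent arbitrarily small, which means taking $\zeta$ close to $1$. Section~\ref{sec:range} shows that (\ref{eq:target}) cannot hold for all $\zeta$ and $T$.

\section{Performance Analysis}\label{sec:perf}

We first prove a bound that is free of $\zeta$ and deduce (\ref{eq:target}) from it. We then examine how large $\zeta$ can be.

\subsection{Regret Analysis}\label{sec:regret}

Fix an agent $k$, an option $i$ with $\Delta_i>0$ and a horizon $T\ge2$. The number $\eta=\eta_i(T)$ satisfies $\eta^2=b(\eta+f(T))$ and $\eta\ge b$. Since $(x+f(T))/x^2$ decreases for $x>0$, whenever $t\le T$ and $N_i^k(t)\ge\eta$ we have
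\begin{align}
C_i^k(t)\le\frac{\Delta_i}2\,\frac{\sqrt{b(\eta+f(T))}}{\eta}=\frac{\Delta_i}2.\label{eq:width}
\end{align}

Set aside the first $\lceil\eta\rceil\ge1$ times that agent $k$ chooses $i$. Any later choice of $i$ occurs at a time $t+1$ with $t\ge\tau$, $N_i^k(t)\ge\eta$ and $Q_i^k(t)\ge Q_{i^*}^k(t)$. Then either $Q_{i^*}^k(t)\le\mu_{i^*}$ or $Q_i^k(t)>\mu_i+\Delta_i$. So if $t<T$, by (\ref{eq:width}) one of the events
\begin{align*}
A_t&=\left\{Q_{i^*}^k(t)\le\mu_{i^*}\right\},\\
B_t&=\left\{N_i^k(t)\ge\eta,\ \hat\mu_i^k(t)\ge\mu_i+\Delta_i/2\right\}
\end{align*}
occurs. Hence
\begin{align}
\mathbb E\left(n_i^k(T)\right)\le\lceil\eta\rceil+\sum_{t=\tau}^{T-1}\big(\mathbb P(A_t)+\mathbb P(B_t)\big).\label{eq:count}
\end{align}

The following tail bounds control these two events.

\begin{theorem}\label{thm:tail}
For every agent $k$, every option $i$, every $t\ge1$ and all $\ell,\varepsilon>0$,
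\begin{align}
\mathbb P\left(Q_i^k(t)\le\mu_i\right)&\le t^{-\xi},\label{eq:tailA}\\
\mathbb P\left(N_i^k(t)\ge\ell,\ \hat\mu_i^k(t)\ge\mu_i+\varepsilon\right)&\le e^{-\ell\varepsilon^2/(2\sigma_i^2)}.\label{eq:tailB}
\end{align}
\end{theorem}

Substituting them into (\ref{eq:count}) gives the main estimate.

\begin{theorem}\label{thm:main}
For every agent $k$, every option $i$ with $\Delta_i>0$ and every $T\ge2$,
\begin{align*}
\mathbb E\left(n_i^k(T)\right)\le\lceil\eta_i(T)\rceil+\sum_{t=\tau}^Tt^{-\xi}.
\end{align*}
\end{theorem}

Both theorems are proved in the Appendix. It remains to compare constants.

\begin{corollary}\label{cor:target}
The bound (\ref{eq:target}) holds for all $K\ge1$, $\xi>1$, $T\ge2$ and $1<\zeta\le2$, even without its last term.
\end{corollary}

\begin{proofofcorollary}
Let $J=\int_2^\infty x^{-\xi}dx=2^{1-\xi}/(\xi-1)$, so that $\sum_{t\ge3}t^{-\xi}\le J$. Theorem~\ref{thm:main} and the definition of $\Gamma$ give
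\begin{align}
\mathbb E\left(n_i^k(T)\right)-\eta&\le1+J+2^{-\xi}\,\mathbb I_{\{\tau\le2\}}+\mathbb I_{\{\tau=1\}},\label{eq:ours}\\
\Gamma(\zeta,\xi,K)&\ge(1+J+\log K)/\log\zeta.\label{eq:theirs}
\end{align}
We have $2^\xi(1+J)=2^\xi+2/(\xi-1)\ge4$, as one sees separately for $\xi\le2$ and $\xi\ge2$. Therefore $1+J+2^{-\xi}\le\frac54(1+J)\le(1+J)/\log2$. Also $\mathbb I_{\{\tau=1\}}\le\log K/\log2$, since $\tau=1$ requires $K\ge2$. Adding these two inequalities completes the proof.
\end{proofofcorollary}

Multiplying by $\Delta_i$ and summing over the suboptimal options bounds the expected cumulative regret of agent $k$. The bound is $O(\log T)$ when $f$ is sublogarithmic. Taking $f$ to be the constant performance measure $\epsilon_p^k$ of \cite{ML} gives Corollary~1 of that paper for the same values of $\zeta$.

\subsection{Range of the Parameter $\zeta$}\label{sec:range}

Corollary~\ref{cor:target} includes the values of $\zeta$ near $1$ that are used in \cite{ML}. We record what happens for larger values.

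{\em The bound can fail for every $\zeta>e$.} Take $K=1$, $f=0$ and $T=N$. Each option is sampled once, so the left side of (\ref{eq:target}) is $1$. As $\Delta_i\to\infty$ and then $\xi\to\infty$, the right side tends to $1/\log\zeta<1$.

{\em The bound holds for all $1<\zeta\le e$ if $\tau\ge3$ or $K\ge5$.} The two indicator terms in (\ref{eq:ours}) vanish in the first case and total at most $3/2<\log K$ in the second, so (\ref{eq:theirs}) suffices. Thus, with $N\ge3$ options each sampled once at the start, $(1,e]$ is exactly the set of $\zeta$ for which (\ref{eq:target}) is always true. We make no claim for $2<\zeta\le e$ when $\tau\le2$ and $K\le4$, except as follows.

{\em The bound holds for every $\zeta>1$ once $\eta_i(T)\ge18+6/(\xi-1)$,} and hence for all large $T$. Repeat the derivation of (\ref{eq:count}) with the threshold $\ell=5\eta/6$ in place of $\eta$. The bound in (\ref{eq:width}) grows by a factor of at most $6/5$, so $C_i^k(t)\le3\Delta_i/5$, and the deviation in $B_t$ becomes $\varepsilon=2\Delta_i/5$. Since $\ell\varepsilon^2/(2\sigma_i^2)\ge\frac8{15}(\xi+1)\log T\ge\log T$, Theorem~\ref{thm:tail} gives
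\begin{align*}
\mathbb E\left(n_i^k(T)\right)&\le\lceil\ell\rceil+\sum_{t=1}^{T-1}\left(t^{-\xi}+\frac1T\right)\\
&\le\frac{5\eta}6+3+\frac1{\xi-1}\le\eta.
\end{align*}

\section{Conclusions}\label{sec:concl}

We proved the regret bound of \cite{ML} without peeling. The factor $\sqrt K$ in the sampling rule is exactly what Cauchy--Schwarz needs to reduce the pooled estimate to an average of single-agent estimates. The resulting additive term is at most $2+1/(\xi-1)$ for any number of agents. The proof uses (\ref{eq:subG}) for one agent at a time. It therefore also applies when agents choosing the same option receive different rewards, each satisfying (\ref{eq:subG}), with arbitrary dependence within a time step.

\section*{Appendix}

\begin{proofoftheorem}
Fix $i,k,t$. For each agent $j$ write $I_j^s=\mathbb I_{\{\varphi_j^s=i\}}\mathbb I^s_{\{k,j\}}$ and
\begin{align*}
m_j=\sum_{s=1}^tI_j^s,\qquad Z_j=\sum_{s=1}^tI_j^s\,\frac{\mu_i-X_i^s}{\sigma_i'}.
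\end{align*}
With $m=N_i^k(t)$ we have $\sum_jm_j=m$ and, if $m>0$, $\sum_jZ_j=m(\mu_i-\hat\mu_i^k(t))/\sigma_i'$. Each $I_j^s\in\{0,1\}$ is $\mathcal F_{s-1}$ measurable. Conditioning successively on $\mathcal F_{t-1},\dots,\mathcal F_0$ and using (\ref{eq:subG}), we get for every real $\theta$
\begin{align}
\mathbb E\left(M_j(\theta)\right)\le1,\quad\text{where }M_j(\theta)=e^{\theta Z_j-\theta^2m_j/2}.\label{eq:M}
\end{align}

We first prove (\ref{eq:tailA}), which is trivial for $t=1$. For $t\ge2$ let $\lambda=\sqrt{2(\xi+1)\log t}$, so that $\lambda^2\ge2$. Put
\begin{align*}
U_j=\frac{\max\{Z_j,0\}}{\lambda\sqrt{m_j}},
\end{align*}
with $U_j=0$ if $m_j=0$. Suppose that $Q_i^k(t)\le\mu_i$. Then $m>0$, and $\sum_jZ_j\ge mC_i^k(t)/\sigma_i'\ge\lambda\sqrt{Km}$ by (\ref{eq:C}). By Cauchy--Schwarz,
\begin{align*}
Km\le\Big(\sum_{j=1}^K\sqrt{m_j}\,U_j\Big)^2\le m\sum_{j=1}^KU_j^2.
\end{align*}
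So the average of the $U_j^2$ is at least $1$. By Jensen's inequality, so is the average of the $U_j^{\lambda^2}$.

On the event $m_j=n\ge1$, the inequality $\max\{x,0\}\le e^{x-1}$ gives
\begin{align*}
U_j^{\lambda^2}\le e^{\lambda Z_j/\sqrt n-\lambda^2}=e^{-\lambda^2/2}M_j(\lambda/\sqrt n).
\end{align*}
Summing over $n=1,\dots,t$ and using (\ref{eq:M}), we obtain $\mathbb E(U_j^{\lambda^2})\le te^{-\lambda^2/2}=t^{-\xi}$. Markov's inequality now yields
\begin{align*}
\mathbb P\left(Q_i^k(t)\le\mu_i\right)\le\frac1K\sum_{j=1}^K\mathbb E\left(U_j^{\lambda^2}\right)\le t^{-\xi}.
\end{align*}

For (\ref{eq:tailB}), take $\theta=-\varepsilon/\sigma_i'$. On the event in question $m\ge\ell$ and $\theta\sum_jZ_j\ge\theta^2m$. By Jensen's inequality,
\begin{align*}
\frac1K\sum_{j=1}^KM_j(\theta)\ge e^{\theta^2m/(2K)}\ge e^{\ell\varepsilon^2/(2\sigma_i^2)}.
\end{align*}
Markov's inequality and (\ref{eq:M}) finish the proof.
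\end{proofoftheorem}

\begin{proofoftheorem}
If $T\le\tau$, the sum in (\ref{eq:count}) is empty and the claim follows. Otherwise, apply (\ref{eq:tailA}) to option $i^*$ to get $\mathbb P(A_t)\le t^{-\xi}$. Since $\eta\ge b$, (\ref{eq:tailB}) gives
\begin{align*}
\mathbb P(B_t)\le e^{-b\Delta_i^2/(8\sigma_i^2)}=T^{-\xi-1}.
\end{align*}
The events $B_t$ thus contribute at most $T^{-\xi}$ to (\ref{eq:count}), which is the term $t=T$ of the stated sum.
\end{proofoftheorem}

\end{document}
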